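# Universal optimality beyond the line: sharp exponents for the Laplace mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under metric differential privacy, one mechanism is optimal for all Bayesian consumers of a uniformly sensitive scalar query, provided that their losses are monotone. We remove the restrictions to scalar answers and to monotone losses, and determine what this costs. Consider oblivious mechanisms for a query whose constraints are, up to an additive constant, those of a norm on $\mathbb R^m$ or on a suitable convex region, with $m$ fixed. For every prior and every loss in $[0,1]$, if the best tailored mechanism has expected loss $p$, then the Laplace mechanism at the same privacy level has expected loss $O(p\log^{m-1}(e/p))$. On the whole space, no mechanism improves the exponent $m-1$, whatever the norm. On a ball or cube of diameter $D$, the best universal approximation factor is $\Theta((\epsilon D)^{m-1})$ for the Manhattan and Maximum norms. For the Euclidean norm it is $\Theta((\epsilon D)^{(m-1)/2})$ for the binary loss and $\Theta((\epsilon D)^{3(m-1)/4})$ for yes/no decisions. The Laplace mechanism attains all three rates.

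## 1 Introduction

Differential privacy [1] is enforced by randomizing the answer to a query. A published answer is read by many consumers, each with her own prior and loss function, so one would like a single mechanism that serves them all as well as possible. Such a *universally optimal* mechanism exists for a counting query with monotone losses [2], but not for sums, histograms or pairs of counts [3].

Chatzikokolakis, Andrés, Bordenabe and Palamidessi [4] showed that this picture depends on the metric used to compare secrets. Their optimality theorem states that the truncated geometric mechanism is universally optimal, for monotone losses, whenever the query is *uniformly sensitive* and its answers form an evenly spaced set of reals. For suitable metrics, this includes sums, averages and percentiles.

The theorem gives no guarantee for a pair of such statistics. Nor does it cover the planar Laplace mechanism used for location privacy [4, 5]. Since exact optimality already fails for two counts, Brenner and Nissim [3] asked for an approximate notion that applies to more queries.

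We prove such a result for vector-valued answers and arbitrary nonnegative losses, with lower bounds that identify the right exponents. For example, take any task in the plane with losses in $[0,1]$. If a mechanism designed for that task and its prior has expected loss $p$, then planar Laplace noise with the same $\epsilon$ has expected loss at most
$$17\,p\,\bigl(1+\ln(1/p)\bigr).$$

**Related work** Exact optimality on the line has been extended to risk-averse consumers [6], to continuous answers [7] and to general monotone decision problems [8]. Fernandes et al. [9] study exact optimality for other metrics and restricted classes of losses.

The closest approximate result that we know is due to Zeng et al. [10], who obtain a factor 2 for count-range queries, a one-dimensional problem. The recent paper [11] studies the cost of universality under local differential privacy, in terms of the value of information.

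In higher dimensions the Laplace mechanism is the $K$-norm mechanism of Hardt and Talwar [12]. Its guarantees in [12, 13] concern particular error measures, without a prior. For locations, the optimum for a given prior is a linear program [14], and Bayesian remapping of Laplace noise is evaluated experimentally in [15]. We bound the gap between these two approaches for all priors.

Our proofs use two classical devices: McShane's extension formula [16], and a volume argument for parallel sets that goes back to Kneser [17].

**Contribution** For oblivious mechanisms and the queries of Definition 2:

- We show that the Laplace mechanism is approximately optimal for every prior and every nonnegative loss, with explicit constants (Theorem 1).
- We prove lower bounds against all mechanisms. They match up to constants for polyhedral norms, and up to logarithmic factors for every norm (Theorem 3).
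- For the Euclidean norm, we determine the smaller rates that govern the binary loss and yes/no decisions (Theorems 2 and 3).

**Plan of the paper** Section 2 fixes the model. Sections 3 and 4 state the upper and lower bounds. Sections 5 and 6 apply them to databases and to locations, and Section 7 concludes. All proofs are in the appendix.

## 2 Preliminaries

**Mechanisms** A mechanism $K$ assigns a probability measure $K(x)$ to each secret $x\in\mathcal X$. It is *$d_{\mathcal X}$-private* if $K(x)\le e^{d_{\mathcal X}(x,x')}K(x')$ for all $x,x'$. Given a query $f:\mathcal X\to\mathcal Y$, we call a mechanism $H$ on $\mathcal Y$ *admissible* if $H\circ f$ is $d_{\mathcal X}$-private. As in [2, 4], only these oblivious mechanisms are compared.

**Norms** We fix a norm $\|\cdot\|$ on $\mathbb R^m$. It is *polyhedral* if its unit ball is a polytope, as for the Manhattan and Maximum norms.

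A *region* is a closed convex set $S\subseteq\mathbb R^m$ with a 1-Lipschitz map $\mathrm{pr}:\mathbb R^m\to S$ that fixes $S$ pointwise. Examples are $\mathbb R^m$ for any norm, boxes for the $\ell_p$ norms, and all closed convex sets for the Euclidean norm.

The *Laplace mechanism* $L_\epsilon(y)$ has density proportional to $e^{-\epsilon\|z-y\|}$ on $\mathbb R^m$. It is $\epsilon\|\cdot\|$-private.

**Consumers** A consumer has a finitely supported prior $\pi$ on $\mathcal Y$, a finite set $\mathcal W$ of actions, and a loss $l:\mathcal Y\times\mathcal W\to[0,\infty)$. None of our constants depends on the size of the support or of $\mathcal W$. We write $\mathrm{Loss}(H)$ for her expected loss under the best remap of the outputs of $H$ to actions. The infimum of $\mathrm{Loss}(H)$ over admissible $H$ is denoted by $\mathrm{Opt}$.

A consumer is

- *monotone* if $\mathcal W\subseteq\mathcal Y$ and, for each $y$, $l(y,w)$ is a nondecreasing function of $\|y-w\|$;
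- *binary* if $\mathcal W$ is the support of $\pi$ and $l(y,w)=\mathbf 1[y\ne w]$;
- a *yes/no* consumer if $|\mathcal W|=2$, the loss being arbitrary.

**Definition 1.** *An admissible mechanism $M$ is $\rho$-optimal for a class of consumers if $\mathrm{Loss}(M)\le\rho\cdot\mathrm{Opt}$ for each of them.*

Universal optimality corresponds to $\rho=1$.

## 3 Answering vector-valued queries

Uniform sensitivity [4] requires the constraints that a query imposes on its answers to be exactly those of a given metric. We allow an additive error, which accommodates quantized answers and standard differential privacy.

**Definition 2.** *Let $\mathcal Y$ be contained in a region $S$, and let $\epsilon>0$, $b\ge0$. A query $f:\mathcal X\to\mathcal Y$ is $(\epsilon,b)$-uniform if:*

1. *$\epsilon\|f(x)-f(x')\|\le d_{\mathcal X}(x,x')$ for all $x,x'$;*
2. *for all $y,y'\in\mathcal Y$ there are a chain $y=y_0,\dots,y_r=y'$ and secrets $x_i\in f^{-1}(y_{i-1})$, $x_i'\in f^{-1}(y_i)$ with $\sum_i d_{\mathcal X}(x_i,x_i')\le\epsilon\|y-y'\|+b$;*
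3. *every point of $S$ is within distance $b/\epsilon$ of a point of $\mathcal Y$.*

The first condition makes every $\epsilon\|\cdot\|$-private mechanism admissible. The queries of [4, Theorem 10], with sensitivity $\Delta$ and step $q$, satisfy the definition with $m=1$, $\epsilon=1/\Delta$ and $b=\epsilon q/2$.

### 3.1 Arbitrary consumers

Put
$$E(s)=\sum_{j=0}^{m-1}\frac{s^j}{j!},\qquad A=4e^{4b}\bigl(4b+\ln(2\cdot5^m)\bigr).$$

**Theorem 1.** *Let $f$ be $(\epsilon,b)$-uniform, for any norm on $\mathbb R^m$.*

1. *Every consumer with losses in $[0,1]$ and $\mathrm{Opt}=p$ has*
$$\mathrm{Loss}(L_\epsilon)\le(A+1)\,p\,E(\ln(1/p)),$$
*where the right side is $0$ if $p=0$.*
2. *If $S$ has diameter $D$, then $L_\epsilon$ is $2A\,E(\epsilon D)$-optimal for all consumers.*
3. *For every $\eta>0$ and every consumer,*
$$\mathrm{Loss}(L_{(1+\eta)\epsilon})\le A(1+\eta)^m\eta^{-(m-1)}\,\mathrm{Opt}.$$

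The proof imitates a competitor $H$. On seeing $z$, the consumer samples an action much as $H(z)$ would, but discounts the actions whose probability grows at nearly the maximal rate around $z$. The remaining probabilities telescope along every ray from the true answer. This remap depends only on $H$, and its guarantee holds at each answer separately. It therefore also serves risk-averse consumers.

For $m=1$, the theorem gives a constant factor for all losses. It complements the exact result of [4] for monotone losses, but does not recover the factor 1.

### 3.2 The Euclidean norm

Two disjoint cubes can be close along a whole face, whereas two disjoint Euclidean balls can be close only along a small cap. Two natural classes of consumers benefit from this.

**Theorem 2.** *Let $m\ge2$, let $f$ be $(\epsilon,b)$-uniform for the Euclidean norm, and let $S$ have diameter $D$. For a constant $C=C(m,b)$, the mechanism $L_\epsilon$ is*

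1. *$C(1+\epsilon D)^{(m-1)/2}$-optimal for binary consumers;*
2. *$C(1+\epsilon D)^{3(m-1)/4}$-optimal for yes/no consumers.*

The second rate is the geometric mean of two areas: $(\epsilon D)^{m-1}$ for a decision boundary, and $(\epsilon D)^{(m-1)/2}$ for a cap.

## 4 Limits of universal mechanisms

No other mechanism has better exponents.

**Theorem 3.** *Let $m\ge2$, let $f$ be $(\epsilon,b)$-uniform, and let $S$ contain a ball of radius $T/\epsilon$. There are $c,T_0>0$, depending only on $m$, $b$ and the norm, such that the following holds for $T\ge T_0$. If some mechanism is $\rho$-optimal*

1. *for binary consumers with a uniform prior on two points, and the norm is polyhedral, then $\rho\ge c\,T^{m-1}$;*
2. *for the same consumers, and the norm is Euclidean, then $\rho\ge c\,T^{(m-1)/2}$;*
3. *for monotone yes/no consumers, and the norm is Euclidean, then $\rho\ge c\,T^{3(m-1)/4}$;*
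4. *for all consumers, the norm being arbitrary, then $\rho\ge c\,T^{m-1}/\ln^mT$.*

Suppose that $S$ contains a ball of radius proportional to its diameter $D$, and let $T=\epsilon D\to\infty$ with $m\ge2$ and $b$ fixed. Up to constants, the best possible factor is then as follows. Each upper bound is achieved by $L_\epsilon$.

| Consumers | Polyhedral norm | Euclidean norm |
|---|---|---|
| binary | $T^{m-1}$ | $T^{(m-1)/2}$ |
| yes/no | $T^{m-1}$ | $T^{3(m-1)/4}$ |
| monotone | $T^{m-1}$ | between $T^{3(m-1)/4}$ and $T^{m-1}$ |
| all | $T^{m-1}$ | between $T^{m-1}/\ln^mT$ and $T^{m-1}$ |

**Corollary 1.** *Let $m\ge2$ and let $f$ be $(\epsilon,b)$-uniform with $S=\mathbb R^m$, for any norm. If $\gamma<m-1$, no admissible $M$ satisfies $\mathrm{Loss}(M)=O(\mathrm{Opt}\cdot\ln^\gamma(e/\mathrm{Opt}))$ uniformly over consumers with losses in $[0,1]$.*

## 5 Statistical databases

Let each of $n$ individuals have $m$ attributes in $\{0,q,\dots,kq\}$. Queries act on each attribute separately, a percentile is an order statistic of fixed rank, and $S$ is the box spanned by the answers.

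**Proposition 1.**

1. *Let $\|\cdot\|$ be the $\ell_1$ or $\ell_\infty$ norm. For the Manhattan metric $\epsilon\sum_i\|x[i]-x'[i]\|$, sums and percentiles are $(\epsilon,\epsilon qm)$-uniform, and averages are $(n\epsilon,\epsilon qm)$-uniform.*
2. *For the Maximum metric $\epsilon\max_i\|x[i]-x'[i]\|_\infty$, averages and percentiles are $(\epsilon,2\epsilon q)$-uniform in the $\ell_\infty$ norm.*
3. *For standard $\epsilon$-differential privacy, sums are $(\epsilon/(kq),\epsilon)$-uniform in the $\ell_\infty$ norm.*

Theorems 1 and 3 thus cover the vector versions of the queries in [4]. The last item includes the bundles of counts for which [3] rules out exact optimality. For fixed $\epsilon$ and $m\ge2$, the best universal factor for counting $m$ binary attributes is $\Theta(n^{m-1})$. However, a consumer with losses in $[0,1]$ suffers a factor of this order only if her optimal loss is exponentially small in $n$.

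## 6 Geolocation

For locations in a closed convex part of the Euclidean plane, protected by $\epsilon$ times the distance, the identity query is $(\epsilon,0)$-uniform. Here $A=4\ln50<16$, which gives the bound in the introduction.

On a disc of diameter $D$, with $\epsilon D$ large, planar Laplace noise is within a factor $O((\epsilon D)^{1/2})$ of the optimum for identifying which place a user is visiting. For deciding whether she is in a given zone, of any shape, the factor is $O((\epsilon D)^{3/4})$. No $\epsilon$-geo-indistinguishable mechanism improves either rate.

## 7 Conclusion

Universal optimality survives in an approximate form for vector-valued answers and arbitrary losses. Each dimension beyond the first costs one logarithm of the inverse optimal loss, and this exponent is unavoidable.

Two gaps remain. For non-polyhedral norms, our bounds for arbitrary consumers differ by a factor $\ln^mT$. For monotone consumers in the Euclidean norm, we have only placed the exponent between $3(m-1)/4$ and $m-1$.

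## Appendix: Proofs

We rescale the answers so that $\epsilon=1$. Constants $c,C>0$ depend only on $m$, $b$ and the norm, and may change between occurrences. The Euclidean norm is written $|\cdot|$, and $\langle\mu,k\rangle=\int k\,d\mu$.

A consumer is described by the measures $\mu_w(y)=\pi(y)l(y,w)$. If $H(y)$ has density $h_y$ with respect to $\nu$, then
$$\mathrm{Loss}(H)=\int\min_w\sum_y\mu_w(y)h_y\,d\nu.$$

A *column* is a function $k:\mathbb R^m\to[0,\infty)$ with $k(x)\le e^{\|x-x'\|}k(x')$ for all $x,x'$. By condition 2 of Definition 2, every admissible $H$ satisfies
$$H(y)\le e^{\|y-y'\|+b}H(y').\tag{1}$$
Remapping preserves admissibility, so for the upper bounds we may assume that the competitor $H$ outputs actions.

**Lemma 1.** *Let $B=e^{2b}$. For an admissible $H$ with outputs in $\mathcal W$, there are columns $k_w=k_w\circ\mathrm{pr}$ such that $k_w(y)\le B\,H(y)(w)$ on $\mathcal Y$, and $1/B\le\sum_wk_w\le B$ on $\mathbb R^m$.*

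*Proof.* Put $k_w(x)=\sup_{y\in\mathcal Y}H(y)(w)e^{-\|\mathrm{pr}(x)-y\|}$. This is a column because $\mathrm{pr}$ is 1-Lipschitz. For any $y^*\in\mathcal Y$ within distance $b$ of $\mathrm{pr}(x)$, (1) gives
$$e^{-b}H(y^*)(w)\le k_w(x)\le e^{2b}H(y^*)(w).$$
Such a $y^*$ always exists, and we may take $y^*=x$ when $x\in\mathcal Y$. ∎

### A.1 Proof of Theorem 1

Let $R=2\ln(2\cdot5^mB^2)$, so that $A=2B^2R$. Take the columns of an admissible $H$ and define
$$c_w(z)=k_w(z)-e^{-R}\max_{\|x-z\|\le R}k_w(x)\ \ge0.$$
A ball of radius $R$ is covered by at most $5^m$ balls of radius $R/2$. The maximum above is at most $e^{R/2}$ times the sum of $k_w$ over their centres. Hence
$$\sum_wc_w(z)\ge\frac1B-5^mBe^{-R/2}=\frac1{2B}.$$
Remap $z$ to $w$ with probability $c_w(z)/\sum_vc_v(z)$, which is at most $2Bc_w(z)$.

Fix $y\in\mathcal Y$ and a unit vector $\theta$. The function $g(r)=e^{-r}k_w(y+r\theta)$ is nonnegative and nonincreasing, and
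$$e^{-r}c_w(y+r\theta)\le g(r)-g(r+R).$$
Integrating over $r$ gives
$$2B\int_0^\infty e^{-r}c_w(y+r\theta)\,dr\le2BR\,k_w(y)\le A\,H(y)(w).\tag{2}$$

The output of $L_1(y)$ is $y+r\theta$, where $r$ is independent of $\theta$ and has density $r^{m-1}e^{-r}/(m-1)!$. Thus $\Pr[r>s]=e^{-s}E(s)$, and by (2),
$$\Pr[\text{action }w\text{ and }r\le s]\le A\,E(s)\,H(y)(w).\tag{3}$$

*Part 1.* If $H$ has expected loss $p'$, then (3) gives $\mathrm{Loss}(L_1)\le(Ap'+e^{-s})E(s)$. Let $p'\downarrow p$. Then take $s=\ln(1/p)$, or let $s\to\infty$ if $p=0$.

*Part 2.* We have $c_w(z)\le k_w(\mathrm{pr}(z))\le e^Dk_w(y)$, so
$$\Pr[\text{action }w\text{ and }r>D]\le2B^2E(D)H(y)(w).$$
Add (3) with $s=D$, and use $2B^2\le A$.

*Part 3.* Under $L_{1+\eta}$, the density of $r$ is
$$(1+\eta)^m\,\frac{r^{m-1}e^{-\eta r}}{(m-1)!}\,e^{-r}\le(1+\eta)^m\eta^{-(m-1)}e^{-r}.$$
Now apply (2). ∎

### A.2 Proof of Theorem 2

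We may replace $D$ by $\max(D,3)$. Put $\lambda=m\ln D$. Balls in this subsection are open. For $0\le a\le D$,
$$\int_{|z|\ge a+\lambda}e^{a-|z|}\,dz\le C(D+\lambda)^{m-1}e^{-\lambda}\le C.\tag{4}$$

**Binary consumers** We first note that Laplace noise crosses a hyperplane at distance $s\ge1$ with probability at most $Cs^{(m-1)/2}e^{-s}$. To see this, integrate the density over $x\ge s$ and $v\in\mathbb R^{m-1}$, using $\sqrt{x^2+|v|^2}\ge x+\frac13\min(|v|^2/x,|v|)$.

Take the columns of an admissible $H$. For $y$ in the support of $\pi$, let
$$p_y=\sum_{w\ne y}k_w(y),\qquad a_y=\ln\frac1{2Bp_y}.$$
By Lemma 1, it suffices to find a remap whose error probability at each $y$ is at most $CD^{(m-1)/2}e^{-a_y}$. This is automatic when $a_y<1$, so we discard those points. If at most one point remains, a constant guess suffices. Assume that at least two remain.

On the ball of radius $a_y$ about $y$ we have $\sum_{w\ne y}k_w<1/(2B)$, and hence $k_y>1/(2B)$. These balls are therefore disjoint, and $a_y\le D$. Moreover $k_{y'}(y)\ge e^{-(|y-y'|-a_{y'})}/(2B)$ for $y'\ne y$, so
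$$\sum_{y'\ne y}e^{-(|y-y'|-a_{y'})}\le e^{-a_y}.\tag{5}$$

Order the balls by radius, breaking ties arbitrarily, and enlarge each radius by $\lambda$. Whenever two enlarged balls meet, take the hyperplane perpendicular to the segment between their centres, at the point where that segment leaves the smaller original ball. Guess $y$ on the part of its enlarged ball that lies on its own side of all its hyperplanes. These sets are disjoint.

At $y$ there are three sources of error.

- Leaving the enlarged ball has probability at most $Ce^{-a_y}$, by (4).
- The hyperplanes shared with smaller balls contribute at most $CD^{(m-1)/2}e^{-a_y}$ in total, by (5).
- Each hyperplane shared with a larger ball contributes at most $Ca_y^{(m-1)/2}e^{-a_y}$.

Each of these larger balls contains a ball of radius $a_y$ lying within distance $3a_y+2\lambda$ of $y$. By disjointness, there are at most $(3+2\lambda/a_y)^m$ of them. Finally,
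$$a_y^{(m-1)/2}(3+2\lambda/a_y)^m\le CD^{(m-1)/2},$$
as one sees by treating $a_y\ge\lambda$ and $1\le a_y<\lambda$ separately. This proves part 1.

**Yes/no consumers** The main step is a geometric inequality.

**Lemma 2.** *Consider finitely many red balls, with centres $y_i$, radii $a_i$ and weights $\alpha_i>0$, and blue balls, with centres $y_j'$, radii $a_j'$ and weights $\beta_j>0$. Suppose that all radii lie in $[1,D]$ and that no red ball meets a blue one. Put*
$$F(z)=\sum_i\alpha_ie^{a_i-|z-y_i|},\qquad G(z)=\sum_j\beta_je^{a_j'-|z-y_j'|}.$$
*Then $\int\min(F,G)\le CD^{3(m-1)/4}\,W$, where $W=\sum_i\alpha_i+\sum_j\beta_j$.*

*Proof.* The minimum is subadditive in each nonnegative argument. We may therefore bound separately the case where red radii lie in $[t,2t)$ and blue radii lie in $[s,2s)$, and then sum over powers of two $s,t\le D$. By symmetry, let $s\le t$.

Tile $\mathbb R^m$ by cubes of side $\lambda$, and put $\lambda'=(1+\sqrt m)\lambda$. A ball is *near* a cube $P$ if their distance is at most $\lambda$. Let $F_P,G_P$ be the sums over the balls near $P$. By (4), replacing $F,G$ by $F_P,G_P$ on each $P$ changes the integral by at most $CW$. After this replacement only *active* cubes contribute, meaning those near balls of both colours.

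Group the cubes into cubical blocks of side $\lambda\lceil t/\lambda\rceil$. Fix a block, and let $\alpha,\beta$ be the total red and blue weights near its cubes. Each ball is counted in at most $C$ blocks.

*Step 1: the block has at most $C(1+t/\lambda)^{m-1}$ active cubes.*

This is clear if $t\le2\lambda'$, so assume otherwise. The function $\psi(z)=\min_i(|z-y_i|-a_i)$ is 1-Lipschitz, negative on red balls and nonnegative on blue balls. Thus $|\psi|\le\lambda'$ on active cubes.

Let $V_i$ be the set where $i$ is the least index attaining the minimum. It is star-shaped about $y_i$: moving towards $y_i$ decreases the $i$-th term at rate 1, and no other term faster.

Consider the part of $V_i$ inside the active cubes of the block, and let $\omega_i$ be the solid angle that it subtends at $y_i$. This part lies in the shell $\bigl||z-y_i|-a_i\bigr|\le\lambda'$, so its volume is at most $C\omega_i\lambda t^{m-1}$. The sector with the same directions and radius $a_i-\lambda'\ge t/2$ lies in $V_i$, and has volume at least $c\,\omega_it^m$. These sectors are disjoint and lie within distance $3t$ of the block, so $\sum_i\omega_i\le C$. The active cubes therefore have total volume at most $C\lambda t^{m-1}$.

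*Step 2: over the cubes of the block, $\sum_P\sup_P(F_PG_P)\le C(1+\sqrt s/\lambda)^{m-1}\alpha\beta$.*

Fix a red ball $i$ and a blue ball $j$, and let $z$ lie in a cube near both. Put $r=|z-y_i|$ and $r'=|z-y_j'|$. Then
$$r\le a_i+\lambda',\qquad r'\le a_j'+\lambda',\qquad a_i+a_j'\le|y_i-y_j'|\le r+r'.\tag{6}$$
Let $x$ be the coordinate of $z-y_j'$ along the axis from $y_j'$ to $y_i$, and let $v$ be the distance of $z$ from that axis. We have $r'\ge x$ and $r\ge|y_i-y_j'|-x$. So (6) gives $|x-a_j'|\le\lambda'$, and
$$r+r'-a_i-a_j'\ \ge\ r'-x\ \ge\ \frac{v^2}{2(2s+\lambda')}.$$
The slab $|x-a_j'|\le\lambda'$ contains at most $C(1+u/\lambda)^{m-1}$ cubes that meet $\{v\le u\}$. Summing the Gaussian tail, the pair $(i,j)$ contributes at most $C(1+\sqrt s/\lambda)^{m-1}\alpha_i\beta_j$.

*Step 3: for each active cube,*
$$\int_P\min(F_P,G_P)\le C\Lambda\,\lambda^{m-1}\sup_P\sqrt{F_PG_P},$$
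*where $\Lambda=1$ if $s\ge C_0\lambda$, and $\Lambda=\lambda$ otherwise.*

Here $C_0$ is a large constant, and only the case $s\ge C_0\lambda$ needs proof. With the notation of Step 2, (6) gives $r,r'\ge s-\lambda'$. The unit vectors $n_i=(z-y_i)/r$ and $n_j'=(z-y_j')/r'$ satisfy
$$rr'\,|n_i+n_j'|^2=(r+r')^2-|y_i-y_j'|^2\le4\lambda'(r+r').$$
Hence $|n_i+n_j'|^2\le8\lambda'/(s-\lambda')$ for every red and blue pair near $P$. Each of these vectors varies by $O(\lambda/s)$ over $P$. For large $C_0$ there is consequently one unit vector $\xi$ such that $n_i\cdot\xi\ge\frac12$ and $n_j'\cdot\xi\le-\frac12$ throughout $P$, for all balls near $P$.

It follows that $h=\ln(F_P/G_P)$ has derivative at most $-1$ in direction $\xi$. Since $\min(F_P,G_P)=\sqrt{F_PG_P}\,e^{-|h|/2}$, the integral over any chord of $P$ parallel to $\xi$ is at most $4\sup_P\sqrt{F_PG_P}$. This proves Step 3.

By the three steps and Cauchy–Schwarz, the block contributes at most
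$$C\Lambda\bigl[(\lambda+t)(\lambda+\sqrt s)\bigr]^{(m-1)/2}\sqrt{\alpha\beta}.$$
The sum of $\sqrt{\alpha\beta}$ over all blocks is at most $CW$. For $s\ge C_0\lambda^2$ we obtain $Ct^{(m-1)/2}s^{(m-1)/4}W$, and these terms sum to at most $CD^{3(m-1)/4}W$. The remaining scales and the truncation errors total at most $CD^{(m-1)/2}\lambda^CW$, which is within the same bound. ∎

To prove part 2, take the columns $k_1,k_2$ of an admissible $H$. The sets $Z_w=\{k_w\ge1/(2B)\}$ cover $\mathbb R^m$. If one is empty, always taking the other action costs at most $2B^2$ times the loss of $H$. Otherwise both meet $S$, because $k_w=k_w\circ\mathrm{pr}$.

Give each $y$ in the support of $\mu_1$ a red ball of radius $a=\mathrm{dist}(y,Z_1)\le D$ and weight
$$\mu_1(y)e^{-a}\le2B\,\mu_1(y)k_1(y).$$
Define blue balls from $\mu_2$ and $Z_2$ in the same way. Balls of different colours are disjoint, since $Z_1\cup Z_2=\mathbb R^m$. The total weight is at most $2B^2$ times the loss of $H$, and $\mathrm{Loss}(L_1)$ is a constant multiple of $\int\min(F,G)$.

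Removing a ball of radius less than 1 changes this integral by at most $C$ times its weight. Lemma 2 applies to the remaining balls. ∎

### A.3 Proof of Theorem 3 and Corollary 1

Translate so that $S$ contains the ball $\mathcal B$ of radius $T$ about $0$. Choose a finite set $\mathcal Y_0\subseteq\mathcal Y$ and a measurable rounding $x\mapsto\hat x$ from $\mathcal B$ onto $\mathcal Y_0$, with $\|x-\hat x\|\le b+1$.

Let $M$ be $\rho$-optimal. For $y\in\mathcal Y_0$, choose densities $h_y$ of $M(y)$ with respect to a common measure $\nu$, satisfying (1) everywhere. Define the columns
$$k_z(x)=\max_{y\in\mathcal Y_0}h_y(z)e^{-\|x-y\|}.$$
As in Lemma 1, $c\,h_{\hat x}(z)\le k_z(x)\le C\,h_{\hat x}(z)$ on $\mathcal B$. In particular, $\int k_z(x)\,d\nu(z)\ge c$ there.

After rounding, any finite family of finite measures $\mu_w$ on $\mathcal B$ describes a consumer. If that consumer is in the class under consideration, then every $\|\cdot\|$-private $H$ on $\mathbb R^m$ with outputs in $\mathcal W$ gives
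$$\int\min_w\langle\mu_w,k_z\rangle\,d\nu(z)\le C\rho\sum_w\langle\mu_w,H(\cdot)(w)\rangle.\tag{7}$$

We mostly use two actions, with $\mu_1=\delta_y$ and $\mu_2=\sigma$, where $\sigma$ has mass at most 1 and lies on the sphere of radius $2t$ about $y$. On input $x$, let $H$ add scalar Laplace noise to $\|x-y\|$ and compare the result with $t$. Each error probability is $e^{-t}/2$, so
$$\int\min\bigl(k_z(y),\langle\sigma,k_z\rangle\bigr)\,d\nu(z)\le C\rho\,e^{-t}.\tag{8}$$
When $\sigma$ is a unit point mass and $t$ is large, the rounded consumer is, up to scaling, binary with a uniform prior on two points.

For a closed ball $Q\subseteq\mathcal B$ and a column $k$, define
$$\Gamma(k)=\max_{u,u'\in Q}\sqrt{k(u)k(u')}\;e^{\|u-u'\|/4}.$$
If $u_0$ maximizes $k$ on $Q$, then $k(u)\le\Gamma(k)e^{-\|u-u_0\|/4}$ on $Q$. Hence $\int_Qk\le C\,\Gamma(k)$, and
$$\int\Gamma(k_z)\,d\nu(z)\ge c\,\mathrm{vol}(Q).\tag{9}$$

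**Part 1** Write $\|x\|=\max_i\phi_i(x)$, with one linear functional for each facet of the unit ball. Choose $v_i$ in the relative interior of facet $i$. There is $\kappa\in(0,1)$ such that $\|x\|=\phi_i(x)$ whenever $\|x-v_i\|\le\kappa$.

Let $t=T/2$, and let $Q$ be the ball of radius $\kappa t/3$ about $0$. For $|s|\le\kappa t/3+1$, put $y^\pm_{i,s}=(s\pm t)v_i$.

Fix a nonzero column $k$ and points $u,u'$ attaining $\Gamma(k)$. Choose $i$ with $\phi_i(u'-u)=\|u'-u\|$. For large $T$, the distances from $u$ to $y^-_{i,s}$ and from $u'$ to $y^+_{i,s}$ are computed by $\phi_i$. Therefore
$$k(y^-_{i,s})\ge e^{-t}k(u)e^{s-\phi_i(u)},\qquad k(y^+_{i,s})\ge e^{-t}k(u')e^{\phi_i(u')-s}.$$
Since $|\ln(k(u')/k(u))|\le\phi_i(u'-u)$, the two right sides agree at some $s_0\in[\phi_i(u),\phi_i(u')]$. Their common value is at least $e^{-t}\Gamma(k)$. Integrating over $|s-s_0|\le1$ shows that
$$\sum_i\int\min\bigl(k(y^-_{i,s}),k(y^+_{i,s})\bigr)\,ds\ge c\,e^{-t}\Gamma(k).$$
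Take $k=k_z$ and integrate over $z$. By (8) and (9), $C\rho\,t\,e^{-t}\ge c\,t^me^{-t}$, which is part 1.

**Parts 2 and 3** Let $t=T/4$ and $\delta=t^{-(m-1)/2}$, and let $Q$ be the ball of radius $t/100$ about $0$. For $|y|\le2t$, let $\sigma_y$ be the uniform probability measure on the sphere of radius $2t$ about $y$.

Fix a nonzero column $k$ and points $u,u'$ attaining $\Gamma(k)$. Consider the points $y=u-r\theta$, where $r\in[3t/4,5t/4]$ and $\theta$ is a unit vector with $\theta\cdot(u'-u)\ge|u'-u|/2$. These directions form at least a constant fraction of the sphere. The distance $r'=|u'-y|$ satisfies
$$r+|u'-u|/2\le r'\le r+t/50.$$
Put $X=k(u)e^{-r}$ and $X'=k(u')e^{r'-2t}$. Then $k(y)\ge X$ and $XX'\ge e^{-2t}\Gamma(k)^2$.

Let $x$ be a point of the sphere about $y$ such that $x-y$ makes an angle of at most $(3t)^{-1/2}$ with $u'-y$. The law of cosines gives $|x-u'|\le2t-r'+1$. Thus $k\ge X'/e$ on a set of $\sigma_y$-measure at least $c\delta$.

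For fixed $\theta$, the function $\ln(X'/X)$ is 2-Lipschitz in $r$, and it runs from below $-t/3$ to above $t/3$. For either $\zeta=1$ or $\zeta=\delta$, and large $T$, there is therefore a unit interval of values of $r$ on which $|\ln(\zeta X'/X)|\le1$. Consequently,
$$\min(X,\zeta X')\ge c\sqrt\zeta\,e^{-t}\Gamma(k)$$
on a set of points $y$ of volume at least $c\,t^{m-1}$. The two choices of $\zeta$ give
$$\int_{|y|\le2t}\int\min(k(y),k(x))\,d\sigma_y(x)\,dy\ge c\,\delta\,t^{m-1}e^{-t}\Gamma(k),\tag{10}$$
$$\int_{|y|\le2t}\min\bigl(k(y),\langle\sigma_y,k\rangle\bigr)\,dy\ge c\sqrt\delta\,t^{m-1}e^{-t}\Gamma(k).\tag{11}$$

Integrate (10) over $z$ with $k=k_z$. By (8), the left side is at most $C\rho\,t^me^{-t}$. Together with (9), this gives $\rho\ge c\,\delta\,t^{m-1}$, which is part 2.

For part 3, cover the sphere about $y$ by the $2m$ caps $\{x:(x-y)\cdot\xi\ge2t/\sqrt m\}$, where $\xi$ ranges over the signed coordinate vectors. By subadditivity, the integrand of (11) is at most the sum of the corresponding integrands for the restrictions of $\sigma_y$ to these caps.

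Each restriction gives a monotone consumer. Indeed, $w=y+(2t/\sqrt m)\xi$ is within distance $2t\sqrt{1-1/m}$ of every point of the cap. For large $T$, each rounded cap point $\hat x$ is thus strictly closer to $\hat w$ than to $\hat y$. Take the actions $\hat w,\hat y$ and the losses
$$l(\hat y,v)=\mathbf 1[v\ne\hat y],\qquad l(\hat x,v)=\mathbf 1\bigl[|\hat x-v|\ge|\hat x-\hat y|\bigr].$$
Allowing further guesses would change nothing, since $\hat w$ dominates them all. So (8) applies to each cap. Integrating (11) over $z$ now gives $\rho\ge c\sqrt\delta\,t^{m-1}$, which is part 3.

**Part 4** We may assume $\rho\le T^m$. We construct a consumer for whom $M$ pays a constant for each point of a large grid, while a tailored mechanism pays $O(T)$ in total.

*Anchors.* Choose unit vectors $v_1,\dots,v_m$ at which the norm is differentiable, with linearly independent gradients $g_1,\dots,g_m$. They exist because otherwise the norm would have zero derivative almost everywhere in some fixed direction. Put $v_{m+i}=-v_i$ and $g_{m+i}=-g_i$. For some $\kappa>0$ we have $\max_ig_i\cdot\xi\ge\kappa\|\xi\|$ for all $\xi$.

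Subgradients of a convex function are continuous at its points of differentiability. So there is $c_0\in(0,1)$ such that every subgradient of the norm at a point within $c_0$ of $v_i$ is within $\kappa$ of $g_i$ in the dual norm. Put $y_i=-Tv_i$. The subgradient inequality shows that, whenever $\|u\|\le c_0T$,
$$\text{every }x\in\mathbb R^m\text{ has some }i\text{ with }\|x-y_i\|\ge\|u-y_i\|.\tag{12}$$

*The consumer.* Let $\lambda=C_1\ln T$, with $C_1$ a large constant. Let $U$ consist of the points of $\lambda\mathbb Z^m$ in a centred coordinate cube of side $cT$, contained in the ball of radius $c_0T$. Then $N=|U|$ has order $(T/\lambda)^m$. Let $P_u$ be the Euclidean Voronoi cell of $u$ in $U$. It is a product of intervals of length at least $\lambda$, some possibly unbounded.

Put $n_i(u)=\lfloor\|u-y_i\|\rfloor$. The actions are the pairs $(i,n)$ with $n=n_i(u)$ for some $u\in U$. There are at most $CT$ of them. Set
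$$\mu_{(i,n)}=e^n\delta_{y_i}+\sum_{u:\,n_i(u)\ne n}\delta_u.$$

*The loss of $M$.* For every column $k$, action $(i,n)$ and $u\in U$, we have $\langle\mu_{(i,n)},k\rangle\ge k(u)/e$. Indeed, either $\delta_u$ is one of the summands, or $n_i(u)=n$ and then $e^nk(y_i)\ge k(u)/e$. Also,
$$\max_uk(u)\ge\sum_uk(u)-\sum_{u\ne u'}\min(k(u),k(u')).$$
By (8), the left side of (7) is therefore at least $cN-CN^2T^me^{-c\lambda}$. For large $C_1$, this is at least $cN/2$.

*A tailored mechanism.* By (12), the nonempty sets
$$Z_{(i,n)}=\{x:\|x-y_i\|\ge n\}\cap\bigcup_{u:\,n_i(u)=n}P_u$$
cover $\mathbb R^m$. Let $d_w(x)=\mathrm{dist}(x,Z_w)$. At most $C(j+1)^m$ cells lie within distance $j\lambda$ of any point, and each cell is used by $2m$ actions. Hence
$$\sum_we^{-(d_w-\lambda)_+}\le J$$
everywhere, for a constant $J$ independent of $T$.

Put $R=2J(J+1)$, and take $T$ large enough that $\lambda\ge R$. Define
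$$\psi_w=\frac{(1-d_w/R)_+}{\sum_v(1-d_v/R)_+},\qquad\tau_w=\frac{e^{-(d_w-R)_+}}{2J},\qquad\tau=\sum_w\tau_w\le\frac12,$$
and
$$H(x)(w)=\tau_w(x)+(1-\tau(x))\psi_w(x).$$
These are positive Lipschitz functions that sum to 1.

To check privacy, we bound their gradients almost everywhere in the dual norm. The denominator of $\psi_w$ is at least 1, and at most $J$ actions have $d_v\le R$. So $\|\nabla\psi_w\|_*\le(J+1)/R=1/(2J)$. Also $\|\nabla\tau_w\|_*\le\tau_w$ and $\|\nabla\tau\|_*\le\frac12$.

Where $d_w>R$, we have $H(\cdot)(w)=\tau_w$. Almost everywhere else, $\tau_w=1/(2J)$ and $\nabla\tau_w=0$, so
$$\|\nabla H(\cdot)(w)\|_*\le\frac{\psi_w}2+\frac1{2J}\le H(\cdot)(w).$$
Thus $\ln H(\cdot)(w)$ is 1-Lipschitz, and $H$ is $\|\cdot\|$-private. Moreover, $H(x)(w)\le e^{R-d_w(x)}$.

Since $d_{(i,n)}(y_i)\ge n$, the anchor term of each action costs at most $e^R$. If $\delta_u$ occurs in $\mu_w$, then $Z_w$ lies in cells other than $P_u$, so $d_w(u)\ge c\lambda$. The sum on the right of (7) is therefore at most $CT(1+Ne^{-c\lambda})$, which is $O(T)$. We conclude that $\rho\ge cN/T\ge c\,T^{m-1}/\ln^mT$. ∎

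**Corollary 1** We may assume $\gamma\ge0$. In each consumer used in Part 4, including the two-point ones, every $\mu_w$ has mass between 1 and $e^{CT}$, and the rounded support has size polynomial in $T$. Take the uniform prior on that support and scale the losses into $[0,1]$. Every constant action then has expected loss at least $e^{-CT}$, and (1) gives $\mathrm{Opt}\ge e^{-CT}$ for a larger $C$.

A mechanism as in the corollary would thus have ratio $O(T^\gamma)$ on all these consumers. This contradicts the proof of Part 4 as $T\to\infty$. ∎

### A.4 Proof of Proposition 1

Condition 1 of Definition 2 follows from the triangle inequality, and from the fact that an order statistic moves by at most the largest change in its arguments. Condition 3 holds because the answers form a full grid, of step $q$ for sums and percentiles and $q/n$ for averages. It remains to check condition 2.

Two sums $y,y'$ with $\|y-y'\|_\infty\le kq$ are attained by databases that differ only in the first record. To see this, in each attribute $j$ give the other records the total $\min(y_j,y_j',(n-1)kq)$. The first record then lies in the permitted range in both databases.

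For sums and averages in item 1, use a shortest grid path, with diagonal steps allowed in the $\ell_\infty$ case. For item 3, use a path of $\lceil\|y-y'\|_\infty/(kq)\rceil$ steps, each of length at most $kq$.

For percentiles in item 1, place all records but the first at extreme values, so that the first has the required rank in every attribute. Changing it from $y$ to $y'$ costs exactly $\epsilon\|y-y'\|$.

In item 2, every answer $y$ is attained by a database whose records are all within $\ell_\infty$ distance $q$ of $y$. Two such databases are at distance at most $\epsilon\|y-y'\|_\infty+2\epsilon q$. ∎
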